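# How fast can the model dimension grow? Bayes factor consistency for nonnested models with normal predictors and unknown covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Maruyama [*Bernoulli* **22** (2016) 2080–2100] study Bayes factor consistency for nonnested linear models whose dimensions grow but stay below the sample size $n$. In this paper, we determine how far beyond $n$ the dimensions can go. We consider two disjoint blocks of jointly normal predictors, of comparable sizes and total dimension $p\gg n$. No sparsity is assumed. The covariance matrix is unknown, apart from known lower and upper bounds on its eigenvalues, whose ratio is $K$. Let $k=\lfloor \pi/(4\arctan K^{-1/2})\rfloor$. For a bounded sequence $\delta_n$, we show that consistent selection over all parameters with pseudo-distance at least $\delta_n$ is possible if and only if $\delta_n\gg n^{-1/2}(p/n)^{k/2}$. A closed-form Bayes factor attains this boundary. At a fixed pseudo-distance, the condition is $p=o(n^{1+1/k})$. For all sufficiently large $K$, this limit is not attained by any Bayes factor that compares each model with the null model using only that model's own predictors.

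## 1. Introduction

Consider the normal linear regression model

$$
\mathbf Y=\mathbf 1_n\alpha+\mathbf X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n), \tag{1.1}
$$

with unknown $\alpha$, $\beta$ and $\sigma^2$. The design $\mathbf X=(\mathbf X_1,\mathbf X_2)$ consists of two blocks with $p_1$ and $p_2$ columns, and $p=p_1+p_2$. The blocks are rival explanations of the response, so we have to choose between the nonnested models

$$
M_1:\ \mathbf Y=\mathbf 1_n\alpha+\mathbf X_1\beta_1+\varepsilon,\qquad\quad
M_2:\ \mathbf Y=\mathbf 1_n\alpha+\mathbf X_2\beta_2+\varepsilon. \tag{1.2}
$$

Bayes factor consistency in growing dimension is studied for nested models by Berger, Ghosh and Mukhopadhyay [1], Moreno, Girón and Casella [10], Wang and Sun [17] and, recently, Moreno, Serrano-Pérez and Torres-Ruiz [11]. Girón et al. [5] and Wang and Maruyama [16] treat nonnested models. The three scenarios of [16] allow neither, one or both dimensions to be proportional to $n$, always staying below $n$. These papers describe where particular Bayes factors are consistent. Behind them lies a more basic question: how fast can the dimensions grow before every method fails?

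Once $p_1,p_2\ge n$, both models typically fit every response exactly, and a fixed design cannot identify the true one. With a random design the models remain distinct, because each asserts that the response is independent of one block given the other. We therefore add a fourth scenario.

> **Scenario 4.** $p_1\asymp p_2$ and $p/n\to\infty$. The rows of $\mathbf X$ are independent $N(\mu,\Sigma)$ vectors, independent of $\varepsilon$. Both $\mu$ and $\Sigma$ are unknown, and the eigenvalues of $\Sigma$ lie in a fixed known interval $[\lambda,K\lambda]$, with $\lambda>0$.

The closest work in this regime concerns estimation of explained variance. If $\Sigma$ is known, the explained variance can be estimated with error $\sqrt p/n$; see Dicker [4] and Verzelen and Gassiat [15]. Comparing the estimates for the two models then works for $p=o(n^2)$, whatever $K$ is. The rate $\sqrt p/n$ also governs the detection of a dense signal [6].

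For unknown $\Sigma$, Verzelen and Gassiat [15] show that consistent estimation fails when $p$ is polynomially larger than $n$. Kong and Valiant [7] show that any fixed accuracy is nevertheless attainable with $n\ll p$, and they give lower bounds. Their error bound yields a sufficient condition for (1.2) that uses on the order of $\sqrt K\log K$ moments. Lower bounds for estimation do not settle (1.2), since the true model may be recognizable even when its explained variance cannot be estimated.

In this paper, we solve the selection problem under Scenario 4. The answer is governed by the integer

$$
k=\left\lfloor\frac{\pi}{4\arctan K^{-1/2}}\right\rfloor . \tag{1.3}
$$

At a fixed pseudo-distance, consistent selection is possible exactly when $p=o(n^{1+1/k})$. Thus the limit is $n^2$ for $K<3+2\sqrt2$. It falls to $n^{3/2}$ at that value, to $n^{4/3}$ at $K=7+4\sqrt3$, and so on. We also find the order of the smallest possible inconsistency region, and a closed-form Bayes factor that attains it. Finally, we show that the null-based approach of [9, 16] cannot attain the limit when $K$ is large.

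Section 2 constructs the Bayes factor, and Section 3 gives the consistency and impossibility results. Section 4 applies them to models that share an ANOVA structure or other predictors. Section 5 contains concluding remarks, and the longer proofs are in the Appendix.

## 2. Bayes factor

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. After multiplying $\mathbf X$ by a known constant, the condition on $\Sigma$ becomes

$$
\|\Sigma-I\|\le\kappa,\qquad \kappa=\frac{K-1}{K+1},
$$

and (1.3) is equivalent to

$$
\cos\frac{\pi}{2k}\le\kappa<\cos\frac{\pi}{2(k+1)}. \tag{2.1}
$$

Let $m=n-1$, and let the columns of $H$ be an orthonormal basis of $\mathbf 1_n^\perp$. Put $y=H'\mathbf Y$ and $X=(X_1,X_2)=H'\mathbf X$. The rows $(y_t,x_t')$, $t=1,\dots,m$, are independent and centered normal. For large $n$, both $X_1$ and $X_2$ have rank $m$ almost surely.

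Maruyama and George [9] observe that Zellner's $g$-prior gives the same marginal likelihood to all models of rank $m$. They generalize it by changing the prior covariance on the row space of the design. We use the same device, but let the covariance depend on both designs.

Let $A=A(X)$ be a symmetric $m\times m$ matrix with $\operatorname{tr}A=0$ and $\|A\|_F\le1/2$. Put $\Omega_1=2(I-A)^{-1}$ and $\Omega_2=2(I+A)^{-1}$, so that $\Omega_b\succeq I$. Under $M_b$, $b=1,2$, take

$$
\pi(\alpha,\sigma^2)\propto\frac1{\sigma^2},\qquad
\beta_b\mid\sigma^2,g\sim N\Big(0,\ \sigma^2X_b^+\{(1+g)\Omega_b-I\}(X_b^{+})'\Big), \tag{2.2}
$$

where $X_b^+$ is the Moore–Penrose inverse.

**Theorem 1.** *If $X_1$ and $X_2$ have rank $m$, then under (2.2), with any proper prior for $g>0$,*

$$
\operatorname{BF}[M_1:M_2]=\left\{\frac{\det(I-A)}{\det(I+A)}\right\}^{1/2}\left\{\frac{y'(I+A)y}{y'(I-A)y}\right\}^{m/2}. \tag{2.3}
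$$

**Proof.** Integrating out $\alpha$ leaves the likelihood of $y$. Since $X_bX_b^+=I$, we have $y\mid\sigma^2,g\sim N(0,\sigma^2(1+g)\Omega_b)$ under $M_b$. Integrating out $\sigma^2$ gives $(\det\Omega_b)^{-1/2}(y'\Omega_b^{-1}y)^{-m/2}$, times a constant free of $b$ and $g$. ∎

It remains to choose $A$. Let $P_1$ and $P_2$ be the coordinate projections onto the two blocks, and put

$$
J=P_1-P_2,\qquad w=E(x_ty_t)=\Sigma\beta .
$$

Then $M_1$ says that $J\beta=\beta$, and $M_2$ says that $J\beta=-\beta$.

Let $T_r(\cos\theta)=\cos r\theta$ be the Chebyshev polynomials, and let $q_r(s)=\{1-T_r(1-s)\}/s$, a polynomial of degree $r-1$. Define coefficients $h_{ac}=h_{ca}$ by

$$
\sum_{r=1}^k\sin\Big(\frac{\pi r}{k+1}\Big)\,q_r(s)\,q_{k+1-r}(t)=\sum_{a+c\le k-1}h_{ac}\,s^at^c,
$$

and set

$$
\Delta=\sum_{a+c\le k-1}h_{ac}\,w'\Sigma^aJ\Sigma^cw. \tag{2.4}
$$

We shall see that the sign of $\Delta$ identifies the true model.

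To estimate $\Delta$, we use U-statistics of the kind found in Robins et al. [13] and Kong and Valiant [7]. For $l=a+c+1$, let $Q_{ac}$ be the $m\times m$ matrix with zero diagonal and off-diagonal entries

$$
(Q_{ac})_{st}=\frac{(m-l-1)!}{m!}\sum\ \prod_{r=1}^l x_{t_{r-1}}'D_r\,x_{t_r}.
$$

The sum is over distinct indices $t_0,\dots,t_l$ with $t_0=s$ and $t_l=t$. Here $D_{a+1}=J$, and every other $D_r$ is the identity. Since $Q_{ac}'=Q_{ca}$, the matrix $Q=\sum h_{ac}Q_{ac}$ is symmetric. The proposed Bayes factor is (2.3) with

$$
A=\frac{Q}{2\|Q\|_F}, \tag{2.5}
$$

where $A=0$ if $Q=0$. For fixed $K$, it can be computed in polynomial time. When $k=1$, $Q$ is proportional to the off-diagonal part of $X_1X_1'-X_2X_2'$.

The next result shows that the Bayes factor is essentially a function of a standardized estimate of $\Delta$. Put

$$
\epsilon_n=n^{-1/2}(p/n)^{k/2}. \tag{2.6}
$$

**Theorem 2.** *The Bayes factor (2.3) satisfies*

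$$
\left|\log\operatorname{BF}[M_1:M_2]-m\operatorname{artanh}\frac{y'Ay}{y'y}\right|\le\frac18 .
$$

*Under Scenario 4, if $\operatorname{Var}(y_t)=1$, then for large $n$*

$$
E(y'Qy)=\Delta,\qquad \operatorname{Var}(y'Qy)\le C\epsilon_n^2,\qquad E\|Q\|_F^2\le C\epsilon_n^2,
$$

*where $C$ depends only on $K$.*

**Proof.** Given in the Appendix. ∎

## 3. Bayes factor consistency for nonnested linear models

The sample pseudo-distance of [5, 16] vanishes under Scenario 4, so we use its population version. Under $M_1$, the pseudo-distances to $M_2$ and to the intercept-only model $M_0$ are

$$
\delta_{12}=\frac{\beta_1'(\Sigma_{11}-\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21})\beta_1}{\sigma^2},\qquad
\delta_{10}=\frac{\beta_1'\Sigma_{11}\beta_1}{\sigma^2}.
$$

The eigenvalues of a Schur complement of $\Sigma$ lie in $[1-\kappa,1+\kappa]$. Hence

$$
\delta_{10}/K\le\delta_{12}\le\delta_{10}. \tag{3.1}
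$$

Let $\Theta_1(\delta)$ be the set of parameters $(\alpha,\beta,\sigma^2,\mu,\Sigma)$ for which $M_1$ holds, $\|\Sigma-I\|\le\kappa$ and $\delta_{12}\ge\delta$. Define $\Theta_2(\delta)$ symmetrically.

A Bayes factor is *consistent at $\delta_n$* if $\operatorname{BF}[M_1:M_2]$ tends in probability to $\infty$ along every sequence of parameters in $\Theta_1(\delta_n)$, and to $0$ along every sequence in $\Theta_2(\delta_n)$. A selection rule is any function of $(\mathbf Y,\mathbf X)$, possibly randomized, with values in $\{M_1,M_2\}$. It is consistent at $\delta_n$ if its error probability tends to zero along all these sequences. A consistent Bayes factor gives a consistent rule.

Two lemmas underlie the results. For a matrix $S$ and a vector $v$ on a space with two blocks, the *moments of order $l$* of $(S,v)$ are the numbers

$$
v'P_{b_1}SP_{b_2}S\cdots SP_{b_l}v,\qquad b_1,\dots,b_l\in\{1,2\}.
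$$

Thus $\Delta$ is a linear combination of moments of $(\Sigma,w)$ of order at most $k$. The *mirror image* of $(S,v)$ is obtained by interchanging the blocks. The first lemma shows that moments of order up to $k$ identify the true model, whereas moments of lower order do not.

**Lemma 1.**

(i) *There is $c>0$, depending only on $K$, such that whenever $\|\Sigma-I\|\le\kappa$, we have $\Delta\ge c\|\beta\|^2$ under $M_1$ and $\Delta\le-c\|\beta\|^2$ under $M_2$.*

(ii) *For every $N\ge1$, there are a symmetric matrix $S$ and a vector $v$, on two blocks of dimension $N$, with*

$$
\|S-I\|=\cos\frac{\pi}{2N},\qquad v'S^{-1}v=1,\qquad P_2S^{-1}v=0,
$$

*such that $(S,v)$ and its mirror image have the same moments of all orders less than $N$.*

The second lemma turns equality of moments into closeness of distributions. Moment matching is used for a single block in [7, 15]. Here we need two dependent blocks and a bound that is sharp in order.

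Fix a positive definite matrix $S$ on two blocks of dimension $d$, and a vector $v$ with $v'S^{-1}v\le1$. Let $V=\operatorname{diag}(V_1,V_2)$, where the $V_b$ are independent, uniformly distributed $p_b\times d$ matrices with orthonormal columns. Given $V$ and $0\le\rho<1$, draw $n$ independent centered normal observations $(y_t,x_t)$ with

$$
\operatorname{Var}(y_t)=1,\qquad E(x_ty_t)=\rho Vv,\qquad \operatorname{Cov}(x_t)=I+V(S-I)V'. \tag{3.2}
$$

Let $\mathbb P_{S,v}$ be the law of these observations after averaging over $V$.

**Lemma 2.** *Suppose that $p_1\asymp p_2$, that $p/n\to\infty$, and that $\rho=\rho_n$ is bounded away from one. Let $(S,v)$ and $(\tilde S,\tilde v)$ be two fixed pairs as above, with the same moments of all orders less than $N$. Put $L_n=\rho_n^2\sqrt n\,(n/p)^{N/2}$. Then the total variation distance between $\mathbb P_{S,v}$ and $\mathbb P_{\tilde S,\tilde v}$ has upper limit less than one if $L_n$ is bounded, and tends to zero if $L_n\to0$.*

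Both lemmas are proved in the Appendix. We can now state the main result.

**Theorem 3.** *Assume Scenario 4, and let $\delta_n>0$ be a bounded sequence.*

(a) *If $\delta_n/\epsilon_n\to\infty$, the Bayes factor given by (2.3) and (2.5) is consistent at $\delta_n$.*

(b) *If $\delta_n/\epsilon_n\not\to\infty$, no selection rule is consistent at $\delta_n$.*

(c) *If $\delta_n/\epsilon_n\to0$, then for every selection rule, the sum of its maximal error probabilities over $\Theta_1(\delta_n)$ and $\Theta_2(\delta_n)$ is at least $1-o(1)$.*

**Proof.** Given in the Appendix. ∎

**Corollary 1.** *Assume Scenario 4 and fix $\delta>0$. A Bayes factor consistent at $\delta$ exists if and only if $p=o(n^{1+1/k})$. In that case, the proposed Bayes factor is consistent at every fixed $\delta>0$.*

Table 1 lists the first cases. For large $K$, we have $k\sim\pi\sqrt K/4$.

**Table 1.** The boundary of consistency under Scenario 4. The endpoints for $K$ are rounded values of $\cot^2\{\pi/(4k)\}$.

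| Range of $K$ | $k$ | Order of the inconsistency region | Growth allowed at fixed $\delta$ |
|---|---|---|---|
| $[1,\ 5.83)$ | 1 | $p^{1/2}/n$ | $p=o(n^2)$ |
| $[5.83,\ 13.93)$ | 2 | $p/n^{3/2}$ | $p=o(n^{3/2})$ |
| $[13.93,\ 25.27)$ | 3 | $p^{3/2}/n^2$ | $p=o(n^{4/3})$ |
| $[25.27,\ 39.86)$ | 4 | $p^2/n^{5/2}$ | $p=o(n^{5/4})$ |

These results differ from those of [16] in two ways. First, the inconsistency region here is shared by all methods. Second, at a fixed pseudo-distance there is no intermediate regime. Below the critical growth rate every $\delta>0$ is sufficient, and at or above it no fixed $\delta$ is sufficient, however large. The obstruction already arises from covariance matrices that differ from the identity by a matrix of rank at most $k$.

We next examine the null-based approach. Call a Bayes factor *null-based* if

$$
\operatorname{BF}[M_1:M_2]=\frac{\operatorname{BF}[M_1:M_0]}{\operatorname{BF}[M_2:M_0]}, \tag{3.3}
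$$

where $\operatorname{BF}[M_b:M_0]$ is a positive, finite function of $(\mathbf Y,\mathbf X_b)$ alone. This covers the Bayes factor of [9] and, more generally, any priors in which each model uses only its own design. These priors may depend on $n$, $p_1$, $p_2$ and $K$.

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. Assume Scenario 4 with*

$$
k\ge3\qquad\text{and}\qquad K\ge(1-c_0)\cot^2\frac{\pi}{4(k+1)}. \tag{3.4}
$$

*If $\delta_n>0$ is bounded and $\delta_n=o(\epsilon_n\sqrt{p/n})$, then no null-based Bayes factor is consistent at $\delta_n$.*

**Proof.** Given in the Appendix. ∎

For each $k\ge3$, condition (3.4) holds on an interval of values of $K$. It also holds for every sufficiently large $K$, because the ratio of consecutive endpoints in Table 1 tends to one. For such $K$, suppose that

$$
n^{1+1/(k+1)}\ll p\ll n^{1+1/k}.
$$

Then the proposed Bayes factor is consistent at every fixed $\delta>0$, and a null-based Bayes factor is consistent at none. Hence the dependence of the priors (2.2) on both designs cannot in general be removed.

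## 4. Application

Rival blocks of predictors are often compared after adjusting for experimental factors. Let $Z$ be a fixed matrix whose column space contains $\mathbf 1_n$, with $\operatorname{rank}Z\le(1-c)n$ for some $c>0$. Consider

$$
M_b:\ \mathbf Y=Z\alpha+\mathbf X_b\beta_b+\varepsilon,\qquad b=1,2. \tag{4.1}
$$

Retain Scenario 4, except that each column of $E\mathbf X$ may be any vector in the column space of $Z$.

Theorem 3 continues to hold. For sufficiency, put a flat prior on $Z\alpha$, and let $H$ span the orthogonal complement of the columns of $Z$. The reduced data have the same form as before, with $m=n-\operatorname{rank}Z\asymp n$. For necessity, our lower bound uses only parameters with $\alpha=0$ and $E\mathbf X=0$, and these remain available.

For example, let $Z$ describe the cell means of a balanced two-way ANOVA layout with $r\ge2$ observations per cell. Then $m=n(1-1/r)$. The critical growth rate is still $n^{1+1/k}$, even when the number of cells is proportional to $n$.

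The same argument covers overlapping models. Suppose that $M_1$ and $M_2$ share at most $(1-c)n$ further predictors, and that all predictors are jointly normal with covariance eigenvalues in $[\lambda,K\lambda]$. Conditioning on the shared predictors gives (4.1). The conditional covariance of the remaining predictors, with which the pseudo-distances are computed, has its eigenvalues in the same interval. For the lower bound, take the shared predictors to be independent of everything else.

## 5. Concluding remarks

Under Scenario 4, we have found the exact growth rate at which consistent nonnested model selection becomes impossible, together with the order of the smallest inconsistency region below that rate. A closed-form Bayes factor attains both. Its priors were built for this purpose, and we make no claim about its finite-sample calibration.

Three questions remain open. The first is the boundary when $p_1$ and $p_2$ have different orders, so that moments of the same order are no longer equally hard to estimate. The second is the boundary when only the ratio $K$ is known, and not the scale $\lambda$. The third is the exact limit for null-based Bayes factors, which Theorem 4 bounds but does not determine.

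## Appendix

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. We use three standard facts.

**(F1)** Suppose that a density on a convex set is proportional to $e^{-\Phi}$, with $\nabla^2\Phi\succeq aI$ and $a>0$. Then every $L$-Lipschitz function $f$ satisfies $Ee^{f-Ef}\le e^{L^2/(2a)}$. This is the Bakry–Émery criterion combined with Herbst's argument [8].

**(F2)** The singular values of an $n\times q$ standard normal matrix, $q\ge n$, lie within $2\sqrt n$ of $\sqrt q$ with probability at least $1-2e^{-n/2}$ [3].

**(F3)** Let $\xi_1,\xi_2$ be jointly normal vectors whose canonical correlations are at most $\varrho<1$. For $[0,1]$-valued functions $g_1,g_2$,

$$
E\{g_1(\xi_1)g_2(\xi_2)\}\ge\{Eg_1(\xi_1)\,Eg_2(\xi_2)\}^{1/(1-\varrho)}.
$$

This follows from Borell's reverse hypercontractive inequality $E(g_1g_2)\ge\|g_1\|_{1-\varrho}\|g_2\|_{1-\varrho}$ [2].

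### Proof of Theorem 2

Let $a_t$ be the eigenvalues of $A$. Since $\sum a_t=0$, the logarithm of the determinant factor in (2.3) is $-\sum(\operatorname{artanh}a_t-a_t)$. Its absolute value is at most $\sum|a_t|^3\le1/8$. This proves the first assertion.

The statistic $y'Q_{ac}y$ is the average, over tuples of distinct indices, of

$$
y_{t_0}(x_{t_0}'D_1x_{t_1})\cdots(x_{t_{l-1}}'D_lx_{t_l})\,y_{t_l}. \tag{A.1}
$$

By independence, its mean is $w'\Sigma^aJ\Sigma^cw$.

Now condition (A.1) on $d\ge1$ of its observations. Each remaining $x_tx_t'$ is replaced by $\Sigma$, and each remaining $x_ty_t$ by $w$. The result is a product of two centered normal variables of bounded variance and $d-1$ forms $x_s'Dx_t$, with $s\ne t$ and $\|D\|\le C$. Every fixed $L^q$ norm of such a form is $O(\sqrt p)$. By Hölder's inequality, the conditional expectation has second moment at most $Cp^{d-1}$.

Hence two terms (A.1) that share exactly $d\ge1$ observations have covariance at most $Cp^{d-1}$. The proportion of such pairs is $O(m^{-d})$, and terms with no shared observation are independent. Since $l\le k$ and $p\ge m$,

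$$
\operatorname{Var}(y'Q_{ac}y)\le C\sum_{d=1}^{l+1}\frac{p^{d-1}}{m^d}\le C\epsilon_n^2 .
$$

The same bound follows for $y'Qy$.

Finally, apply this bound with $\beta=0$, which does not change the law of $Q$. In that case $\operatorname{Var}(y'Qy)=2E\|Q\|_F^2$, because $Q$ is symmetric with zero diagonal and is independent of $y$. ∎

### Proof of Lemma 1

(i) Replacing $J$ by $-J$ changes the sign of $\Delta$. We may therefore assume that $J\beta=\beta$ and $\|\beta\|=1$. Put

$$
N=k+1,\qquad s_r=\sin(\pi r/N),\qquad u_r=T_r(I-\Sigma)\beta,\qquad d_r=\beta-u_r-Ju_{N-r}.
$$

Since $q_r(\Sigma)w=\beta-u_r$ and $J$ is orthogonal,

$$
\begin{aligned}
2\Delta&=2\sum_{r=1}^{N-1}s_r(\beta-u_r)'(\beta-Ju_{N-r})\\
&=\sum_{r=1}^{N-1}s_r\|d_r\|^2+\sum_{r=1}^{N-1}s_r\big(1-\|u_r\|^2-\|u_{N-r}\|^2\big).
\end{aligned} \tag{A.2}
$$

Let $\omega=\arccos\kappa$, so that $\omega>\pi/(2N)$ by (2.1). By the spectral theorem, there is a probability measure $\nu$ on $[\omega,\pi-\omega]$ with

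$$
\beta'u_r=\int\cos r\theta\,d\nu(\theta),\qquad \|u_r\|^2=\int\cos^2r\theta\,d\nu(\theta).
$$

We use the following sum, which is related to the Fejér–Korovkin kernel:

$$
\Psi(\theta)=\sum_{r=1}^{N-1}s_r\cos r\theta=\frac{\sin(\pi/N)\cos^2(N\theta/2)}{\cos\theta-\cos(\pi/N)}. \tag{A.3}
$$

To verify (A.3), multiply the sum by twice the denominator and use $s_{r-1}+s_{r+1}=2\cos(\pi/N)s_r$. Only $s_1+s_{N-1}\cos N\theta$ remains.

Because $s_r=s_{N-r}$, the last sum in (A.2) equals $-\int\Psi(2\theta)\,d\nu$. Also, $\sum s_r\beta'd_r=\Psi(0)-2\int\Psi\,d\nu$. The Cauchy–Schwarz inequality now gives

$$
2\Delta\ge\frac{\{\Psi(0)-2\int\Psi(\theta)\,d\nu\}^2}{\Psi(0)}+\int\{-\Psi(2\theta)\}\,d\nu. \tag{A.4}
$$

By (A.3), $\Psi\le0$ on $(\pi/N,2\pi-\pi/N)$, so both terms on the right are nonnegative.

Suppose that the second term vanishes. Then $\nu$ is concentrated on the zeros of $\cos N\theta$ in $[\omega,\pi-\omega]$. These zeros are at least $3\pi/(2N)$, so $\Psi(\theta)\le0$ at each of them. The first term is then at least $\Psi(0)>0$.

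Thus the right side of (A.4) is positive for every $\nu$. It is continuous on the weakly compact set of probability measures on $[\omega,\pi-\omega]$, so it has a positive minimum.

(ii) We use a chain like those in lower bounds for gradient methods [12], with boundary conditions familiar from discrete trigonometric transforms [14]. Define the symmetric tridiagonal matrix $S$ on $\mathbb R^N$ by

$$
(Sz)_s=z_s-\tfrac12(z_{s-1}+z_{s+1}),\qquad z_0=-z_1,\quad z_{N+1}=z_N. \tag{A.5}
$$

Its eigenvectors are $z_s=\sin\{(s-\frac12)\theta\}$, with eigenvalues $1-\cos\theta$, for $\theta=(2r-1)\pi/(2N)$ and $r=1,\dots,N$. Hence $\|S-I\|=\cos\{\pi/(2N)\}$. Moreover, $S\mathbf 1_N=e_1$, the first coordinate vector.

Let $R$ reverse the order of the coordinates. Take

$$
P_1=\tfrac12(I+R),\qquad P_2=\tfrac12(I-R),\qquad v=e_1.
$$

Then $S^{-1}v=\mathbf 1_N$ lies in the first block, and $v'S^{-1}v=1$.

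Interchanging the blocks replaces $R$ by $-R$. A moment of order $l$ therefore differs from its mirror image only through terms that contain $l-1$ factors $S$ and an odd number of factors $R$. Moving every $R$ to the right writes such a term as

$$
e_1'S_{(1)}\cdots S_{(l-1)}e_N,\qquad S_{(r)}\in\{S,\ RSR\}.
$$

All the factors are tridiagonal, so this term is zero when $l<N$.

Finally, choose orthonormal bases of the two blocks, and enlarge each block to dimension $N$, extending $S$ by the identity and $v$ by zero. This preserves all the stated properties. ∎

### Proof of Lemma 2

Write $(y,X)$ for the $n$ observations, and put $\eta=\sqrt{n/p}$ and $w=\rho v$. Let $\varphi$ denote the standard normal density in any dimension. We first replace $V$ by a nearly orthonormal matrix for which the mixture density is a Gaussian integral. We then show that the log likelihood ratio has a small Lipschitz constant.

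*Step 1: a nearby mixture.* Let $\varphi_{S,w}$ be the centered normal density on $\mathbb R\times\mathbb R^{2d}$ with covariance $\left(\begin{smallmatrix}1&w'\\ w&S\end{smallmatrix}\right)$. This covariance is uniformly well conditioned, because $\rho$ is bounded away from one. Put $\ell(y_t,\xi_t)=\varphi_{S,w}(y_t,\xi_t)/\varphi(\xi_t)$.

For $U=\operatorname{diag}(U_1,U_2)$, with $U_b$ of size $p_b\times d$, let $G=U'U=\operatorname{diag}(G_1,G_2)$. Restrict $G$ to a sufficiently small fixed ball $\mathcal K=\{\|G-I\|_F\le r_0\}$. The function $\varphi(x_t)\ell(y_t,U'x_t)$ then has integral

$$
Z(G)=(\det S)^{-1/2}\det\{I+G(S^{-1}-I)\}^{-1/2}.
$$

We have $Z(I)=1$, and the gradient of $\log Z$ with respect to $G_b$ at $I$ is $(S_{bb}-I)/2$.

Let $\mathbb P_U$ be the law of $n$ independent observations from the normalized density. Write $U=VG^{1/2}$. Under $\mathbb P_U$, the vector $(y_t,V'x_t)$ is centered normal, with a uniformly well-conditioned covariance that is smooth in $G$. The remaining coordinates of $x_t$ are independent standard normal. At $G=I$, we recover (3.2).

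Let $\gamma$ be the law of $U$ under which all rows of $U_1$ and $U_2$ are independent, those of $U_b$ being $N(0,\Lambda_b^{-1})$, where

$$
\Lambda_b=p_bI+n(S_{bb}-I).
$$

Define the prior

$$
\pi(dU)\propto Z(G)^n\,1_{\mathcal K}(G)\,\gamma(dU).
$$

Under $\pi$, the matrix $V$ has the uniform law used in (3.2) and is independent of $G$. The density of $G$ on $\mathcal K$ is proportional to $e^{-\Phi}$, where

$$
\Phi(G)=\frac12\sum_{b}\big\{\operatorname{tr}(\Lambda_bG_b)-(p_b-d-1)\log\det G_b\big\}-n\log Z(G).
$$

Since $n=o(p)$, we have $\nabla^2\Phi\succeq cpI$ on $\mathcal K$ for large $n$. The choice of $\Lambda_b$ gives $\nabla\Phi(I)=(d+1)I/2$. Hence

$$
cp\,E\|G-I\|_F^2-C\le E\langle\nabla\Phi(G),G-I\rangle\le\dim\mathcal K,
$$

where the last inequality follows from the divergence theorem on the ball $\mathcal K$. Thus $E\|G-I\|_F^2\le C/p$.

Put $\bar{\mathbb P}=\int\mathbb P_U\,\pi(dU)$. The Kullback–Leibler divergence between $\mathbb P_U$ and $\mathbb P_V$ is at most $Cn\|G-I\|_F^2$. Pinsker's inequality therefore gives

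$$
\operatorname{TV}(\bar{\mathbb P},\mathbb P_{S,v})\le C\sqrt n\,E\|G-I\|_F\le C\eta. \tag{A.6}
$$

*Step 2: the mixture density.* Let $W_b=X_bX_b'$, and define

$$
\mathcal A=\Big\{\|y\|^2\le2n,\quad \|W_b/p_b-I\|\le5\sqrt{n/p_b}\ \text{ for } b=1,2\Big\}.
$$

Under (3.2), $W_b$ is the sum of a standard Wishart matrix with $p_b-d$ degrees of freedom and a positive semidefinite matrix of expected trace $O(n)$. By (F2) and (A.6), $\bar{\mathbb P}(\mathcal A)\to1$.

The factor $Z(G)^n$ in the prior cancels the normalization of $\mathbb P_U$. The density of $\bar{\mathbb P}$ is therefore proportional to

$$
\varphi(X)\int1_{\mathcal K}(G)\prod_{t=1}^n\ell(y_t,U'x_t)\,\gamma(dU). \tag{A.7}
$$

First omit the indicator. Stack the columns of $XU$ into a vector $\xi\in\mathbb R^{2d}\otimes\mathbb R^n$. Under $\gamma$, with $X$ fixed, $\xi$ is centered normal with precision $\operatorname{diag}_b(\Lambda_b\otimes W_b^{-1})=I-\mathcal E$, where

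$$
\mathcal E=\sum_{b}\Big\{P_b\otimes E_b+P_b(S-I)P_b\otimes\frac n{p_b}(E_b-I)\Big\},\qquad E_b=I-p_bW_b^{-1}. \tag{A.8}
$$

On $\mathcal A$, both $\|E_b\|$ and $\|\mathcal E\|$ are at most $C\eta$.

Put $\Gamma=S-ww'$, $\mathcal G=\Gamma\otimes I$ and $a=w\otimes y$. The product $\prod_t\varphi_{S,w}(y_t,\xi_t)$ equals $\varphi(y)$ times the $N(a,\mathcal G)$ density of $\xi$. The density of $\xi$ under $\gamma$, divided by $\varphi(\xi)$, is $\det(I-\mathcal E)^{1/2}e^{\xi'\mathcal E\xi/2}$. Hence the unrestricted integral equals $\varphi(y)e^F$, where

$$
2F=\log\det(I-\mathcal E)-\log\det(I-\mathcal G\mathcal E)+a'\mathcal E(I-\mathcal G\mathcal E)^{-1}a. \tag{A.9}
$$

Restoring the indicator multiplies this by the probability that $G\in\mathcal K$ under the law proportional to $\prod_t\ell(y_t,U'x_t)\gamma(dU)$. Let $U_b^\perp$ be the component of $U_b$ orthogonal to the rows of $X_b$. Then

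$$
G_b=(X_bU_b)'W_b^{-1}(X_bU_b)+(U_b^\perp)'U_b^\perp .
$$

Under this law, $\xi$ is normal with mean $(I-\mathcal G\mathcal E)^{-1}a$ and covariance $(I-\mathcal G\mathcal E)^{-1}\mathcal G$. Thus $E\|\xi\|^2\le Cn$, and the first term of $G_b$ has expected norm at most $Cn/p$. The second term keeps its law under $\gamma$, which is Wishart with $p_b-n$ degrees of freedom and scale $\Lambda_b^{-1}$. It converges in probability to $I$. Hence the probability that $G\in\mathcal K$ tends to one, uniformly on $\mathcal A$.

Construct $\bar{\mathbb Q}$ and $\tilde F$ in the same way from $(\tilde S,\tilde v)$, and put $f=\tilde F-F$. We have shown that $\bar{\mathbb Q}(\mathcal A)\to1$ and that, for some constants $c_n$,

$$
\frac{d\bar{\mathbb Q}}{d\bar{\mathbb P}}=c_n\{1+o(1)\}e^f\qquad\text{uniformly on }\mathcal A. \tag{A.10}
$$

*Step 3: a Lipschitz bound.* Regard $f$ as a function of $(y,E_1,E_2)$ on the convex set where $\|y\|^2\le2n$ and $\|E_b\|\le C\eta$. For two points $(y,X)$ and $(y^*,X^*)$ of $\mathcal A$,

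$$
\|E_b-E_b^*\|_F=p_b\|W_b^{-1}(W_b-W_b^*)(W_b^*)^{-1}\|_F\le Cp^{-1/2}\|X-X^*\|_F. \tag{A.11}
$$

The determinant terms in (A.9) do not involve $y$. Their gradients in $E_b$ have Frobenius norm at most $C\sqrt n$.

Expand the last term of (A.9) in a Neumann series, and substitute (A.8). This gives a sum of terms

$$
(w'B_1\Gamma B_2\cdots\Gamma B_rw)\,(y'D_1\cdots D_ry). \tag{A.12}
$$

Each pair $(B_s,D_s)$ is of one of two kinds:

- $(P_b,\ E_b)$, to which we give weight one;
- $(P_b(S-I)P_b,\ (n/p_b)(E_b-I))$, to which we give weight two.

Consider a term of total weight $l$. Its second factor depends only on the data. On expanding $\Gamma=S-ww'$ and $S-I$, its first factor becomes a universal polynomial in the moments of $(S,w)$ of order at most $l$. All terms with $l<N$ therefore cancel in $f$.

There are at most $4^l$ terms of weight $l$. For each of them, the first factor is at most $\rho^2C^l$ in absolute value. The second factor has gradient of norm at most $C^l\sqrt n\,\eta^l$ in $y$, and at most $C^ln\,\eta^{l-1}$ in $(E_1,E_2)$.

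Sum over $l\ge N$, and use (A.11) together with $np^{-1/2}=\sqrt n\,\eta$. It follows that $f$, as a function of $(y,X)\in\mathcal A$, is Lipschitz with constant

$$
L'=C(L_n+\eta).
$$

*Step 4: concentration.* Extend $f$ to the whole sample space by $f(z)=\inf_{z^*\in\mathcal A}\{f(z^*)+L'\|z-z^*\|\}$. The extension is $L'$-Lipschitz. It is invariant under $X_b\mapsto X_bO_b$ for orthogonal $O_b$, so its law under $\mathbb P_U$ depends only on $G$. By (F1),

$$
E_U\,e^{t(f-E_Uf)}\le e^{Ct^2L'^2}\qquad\text{for all real } t.
$$

With $V$ fixed, changing $G$ affects only $2d+1$ coordinates of each observation. Coupling these through the square roots of their covariances shows that $G\mapsto E_Uf$ is $C\sqrt nL'$-Lipschitz. Now apply (F1) to $G$, using $\nabla^2\Phi\succeq cpI$. After centering $f$ under $\bar{\mathbb P}$, which only changes $c_n$, we obtain

$$
E_{\bar{\mathbb P}}\,e^{tf}\le e^{Ct^2L'^2(1+n/p)}\le e^{Ct^2L'^2}. \tag{A.13}
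$$

Suppose that $L_n$ is bounded. Integrating (A.10) over $\mathcal A$ and using (A.13) gives $c_n\ge\{1-o(1)\}e^{-CL'^2}$. Also, $E_{\bar{\mathbb P}}f^2$ is bounded, so

$$
E_{\bar{\mathbb P}}(e^{f/2}1_{\mathcal A})\ge E_{\bar{\mathbb P}}\{(1+f/2)1_{\mathcal A}\}=1-o(1).
$$

Consequently, the Hellinger affinity satisfies

$$
\int\sqrt{d\bar{\mathbb P}\,d\bar{\mathbb Q}}\ge\{1-o(1)\}e^{-C(L_n+\eta)^2}.
$$

The squared total variation distance is at most one minus the squared affinity. Together with (A.6) and its analogue for $\bar{\mathbb Q}$, this proves both assertions. ∎

### Proof of Theorem 3

(a) Take any sequence of parameters in $\Theta_1(\delta_n)$. The Bayes factor does not change when $y$ is rescaled, so assume that $\operatorname{Var}(y_t)=1$. Then

$$
2\|\beta\|^2\ge\beta'\Sigma\beta=\frac{\delta_{10}}{1+\delta_{10}}\ge\frac{\delta_n}{1+\delta_n}.
$$

Since $\delta_n$ is bounded, Lemma 1(i) gives $\Delta\ge c\delta_n$. By Theorem 2 and the Chebyshev and Markov inequalities, with probability tending to one,

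$$
y'Qy\ge c\delta_n/2,\qquad \|Q\|_F\le\sqrt{\epsilon_n\delta_n},\qquad y'y\le2m.
$$

On this event, Theorem 2 and the inequality $\operatorname{artanh}x\ge x$ for $0\le x<1$ give

$$
\log\operatorname{BF}[M_1:M_2]\ge\frac c8\sqrt{\delta_n/\epsilon_n}-\frac18\longrightarrow\infty .
$$

The argument under $M_2$ is symmetric.

(b) and (c). Take $(S,v)$ from Lemma 1(ii) with $N=k$, and let $(\tilde S,\tilde v)$ be its mirror image. Put $\alpha=0$, $\mu=0$ and

$$
\rho_n^2=\frac{K\delta_n}{1+K\delta_n}, \tag{A.14}
$$

which is bounded away from one.

For every $V$, the covariance in (3.2) satisfies $\|\Sigma-I\|\le\kappa$, by (2.1). The regression vector $\beta=\rho_nVS^{-1}v$ lies in the first block, and $\delta_{10}=\rho_n^2/(1-\rho_n^2)=K\delta_n$. By (3.1), $\mathbb P_{S,v}$ is a mixture over $\Theta_1(\delta_n)$. Likewise, $\mathbb P_{\tilde S,\tilde v}$ is a mixture over $\Theta_2(\delta_n)$.

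The sum of the two maximal error probabilities of any rule is therefore at least

$$
1-\operatorname{TV}(\mathbb P_{S,v},\mathbb P_{\tilde S,\tilde v}).
$$

Here $L_n=\rho_n^2/\epsilon_n\le K\delta_n/\epsilon_n$. Lemma 2 gives (c) directly. Applied along a subsequence on which $\delta_n/\epsilon_n$ is bounded, it gives (b). ∎

### Proof of Theorem 4

Let $N=k+1\ge4$. We first lower the condition number of the matrix (A.5) by changing only the covariance between the blocks. We then show that this change does not help a null-based Bayes factor.

*Step 1: the perturbation.* Put $\theta=\pi/(2N)\le\pi/8$, and let $\lambda_1<\dots<\lambda_N$ be the eigenvalues of the matrix $S$ in (A.5). Then

$$
\lambda_2/\lambda_1=(1+2\cos\theta)^2>8,\qquad \lambda_1/\lambda_N=\tan^2(\theta/2)<0.04.
$$

Let $\phi_s=\sqrt{2/N}\sin\{(s-\frac12)\theta\}$ be the unit eigenvector for $\lambda_1$. Summing the trigonometric series gives

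$$
\phi'R\phi=\frac{2\theta}{\pi\sin\theta}\in\Big[\frac2\pi\Big(1+\frac{\theta^2}6\Big),\ 0.66\Big],
$$

$$
\frac{(\phi'\mathbf 1_N)^2}{N}=\frac8{\pi^2}\,\frac{(\theta/2)^2}{\sin^2(\theta/2)}\le\frac8{\pi^2}\Big(1+\frac{\theta^2}{11}\Big).
$$

Write $P_1\phi-(\phi'\mathbf 1_N/N)\mathbf 1_N=a_1z_1$ and $P_2\phi=a_2z_2$, with unit vectors $z_b$ and $a_b\ge0$. The bounds above give

$$
a_1^2=\frac{1+\phi'R\phi}2-\frac{(\phi'\mathbf 1_N)^2}N\ge0.0077-0.021\,\theta^2>0.004,\qquad
a_2^2=\frac{1-\phi'R\phi}2\ge0.17.
$$

The matrix $D=z_1z_2'+z_2z_1'$ has zero diagonal blocks. It satisfies $\|D\|=1$, $D\mathbf 1_N=0$ and $\phi'D\phi=2a_1a_2>0.05$.

Let $S^*=S+\tau\lambda_1D$ with $\tau=1/200$. For a unit vector $z=t\phi+z_\perp$, with $z_\perp$ orthogonal to $\phi$,

$$
\frac{z'S^*z}{\lambda_1}\ge(1+0.05\tau)t^2-2\tau|t|\,\|z_\perp\|+7\|z_\perp\|^2\ge1+0.05\tau-\tau^2=1+0.045\tau.
$$

The largest eigenvalue of $S^*$ is at most $\lambda_N(1+0.04\tau)$. Hence the condition number of $S^*$ is at most $(1-c_0)\cot^2\{\pi/(4N)\}$, where $1-c_0=(1+0.04\tau)/(1+0.045\tau)$.

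By (3.4), there is $u>0$ such that $uS^*$ has its spectrum in $[1-\kappa,1+\kappa]$. Replace $S$, $S^*$ and $v=e_1$ by $uS$, $uS^*$ and $\sqrt u\,e_1$, and enlarge the blocks as in Lemma 1(ii). The pair $(S,v)$ still matches its mirror image in all moments of order less than $N$. Since $D\mathbf 1_N=0$, we also have $(S^*)^{-1}v=S^{-1}v$.

Choose $\rho_n$ by (A.14). Let $\mathbb P_1=\mathbb P_{S^*,v}$, and let $\mathbb P_2$ be the law for the mirror image of $(S^*,v)$. As before, $\mathbb P_b$ is a mixture over $\Theta_b(\delta_n)$.

The marginal laws of $(y,X_1)$ and $(y,X_2)$ depend only on $v$ and the diagonal blocks, which are the same for $S^*$ and $S$. Apply Lemma 2 to $(S,v)$ and its mirror image. Here $L_n\le K\delta_n/(\epsilon_n\sqrt{p/n})\to0$. Hence, for $b=1,2$,

$$
\text{the laws of }(y,X_b)\text{ under }\mathbb P_1\text{ and }\mathbb P_2\text{ differ by }o(1)\text{ in total variation.} \tag{A.15}
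$$

*Step 2: removing the dependence between the blocks.* Let $\mathbb P_b^\circ$ have the same marginal laws of $(y,X_1)$ and $(y,X_2)$ as $\mathbb P_b$, but make $X_1$ and $X_2$ conditionally independent given $y$. The law of $y$ is the same throughout, so (A.15) gives

$$
\operatorname{TV}(\mathbb P_1^\circ,\mathbb P_2^\circ)\to0. \tag{A.16}
$$

Write $\mathcal B_b=\operatorname{BF}[M_b:M_0]$. Fix $y$, and suppose that $a=\mathbb P_1^\circ(\mathcal B_1\le\mathcal B_2\mid y)$ is positive. Let $t$ be an $a/2$-quantile of $\mathcal B_1$ given $y$. The event $\{\mathcal B_1\le\mathcal B_2\}$ is contained in $\{\mathcal B_1<t\}\cup\{\mathcal B_2\ge t\}$. Hence each of the events $\{\mathcal B_1\le t\}$ and $\{\mathcal B_2\ge t\}$ has conditional probability at least $a/2$.

Under $\mathbb P_1$, we may write $X_b=X_b^0O_b$. Here $(y,X^0)$ follows (3.2) with a fixed $V$, and $O_1,O_2$ are independent uniform orthogonal matrices, independent of $(y,X^0)$. Given $y$, the matrices $X_1^0$ and $X_2^0$ are jointly normal. Their canonical correlations are at most a fixed $\varrho<1$, because

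$$
(1-\rho_n^2)S^*\preceq S^*-\rho_n^2vv'\preceq S^*.
$$

Apply (F3) to the indicators of the two events, averaged over $O_1$ and $O_2$, respectively. This gives

$$
\mathbb P_1(\mathcal B_1\le\mathcal B_2\mid y)\ge\mathbb P_1(\mathcal B_1\le t\le\mathcal B_2\mid y)\ge(a/2)^{2/(1-\varrho)}.
$$

The resulting bound is trivial if $a=0$. By Jensen's inequality, $\mathbb P_1(\mathcal B_1\le\mathcal B_2)\to0$ implies $\mathbb P_1^\circ(\mathcal B_1\le\mathcal B_2)\to0$.

If (3.3) were consistent at $\delta_n$, we would thus have $\mathbb P_1^\circ(\mathcal B_1>\mathcal B_2)\to1$. The same argument with the blocks interchanged would give $\mathbb P_2^\circ(\mathcal B_1<\mathcal B_2)\to1$. This contradicts (A.16). ∎
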